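# The Cost of Ignoring the Copula When Decoding Slowly Switching Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a copula can improve local decoding in a $d$-variate hidden Markov model whose switching probabilities are all of order $\varepsilon\to0$. The margins have positive densities and distinguish the states, and the sample size tends to infinity before $\varepsilon$ tends to zero. If the copulas have positive densities, the optimal zero-one loss has order $\varepsilon$. For $d=2$, a decoder that knows the margins and transitions but ignores the copulas attains the same order. In general, its worst loss over all copulas is $O(\varepsilon^{2/d}\log(1/\varepsilon))$, and this bound is attained for suitable normal margins. Fitting the independence model can be far more costly. For normal margins and positive copula densities, we give a condition under which maximum likelihood over a compact parameter set produces a loss that does not tend to zero. In dimension three, tail dependence of any strength, together with variance ratios above three, is enough.

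**Keywords:** copulas, hidden Markov model, local decoding, misspecification, tail dependence.

## 1 Introduction

A statistical model that is wrong about the distribution of the data may still classify them well. The best known example is the naive Bayes rule, which treats dependent features as independent and often loses little by doing so (Domingos and Pazzani, 1997; Bickel and Levina, 2004). Its counterpart for time series is the hidden Markov model (HMM) in which the coordinates of each observation are independent given the state.

Zimmerman, Craiu and Leos-Barajas (2022) replace that assumption by state-dependent copulas and argue that decoding improves as a result. In their main illustration all states have the same margins, so the independence model has nothing to work with. In their bivariate occupancy data the margins differ and the states persist for long periods, and accuracy improves by less than two percentage points. Their theoretical results on the zero-one loss concern the correctly specified decoder. We ask how large the benefit of the copula can be when the margins are informative and the chain switches slowly.

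Slow switching is well understood under correct specification. If switches occur at rate $\varepsilon$, the filtering error has order $\varepsilon\log(1/\varepsilon)$ (Khasminskii and Zeitouni, 1996) and the smoothing error is $O(\varepsilon)$ (Shue, Anderson and De Bruyne, 2000). For a fixed model, Lember (2011) establishes the long-run decoding risk, and Douc and Moulines (2012) describe the limit of the misspecified maximum likelihood estimator. None of these results gives the loss of a misspecified decoder.

The closest mathematical work comes from statistical mechanics. Derrida and Hilhorst (1983) predicted that the Lyapunov exponent of certain random $2\times2$ matrices behaves like $\varepsilon^{2\kappa}$, where $\kappa$ solves a moment equation. Genovese, Giacomin and Greenblatt (2017) proved this for smooth, compactly supported disorder. Their matrices are essentially those of a two-state HMM likelihood evaluated on iid data, and the exponent $2\kappa$ below is theirs. Our quantity is a misclassification probability, with any number of states, true switches and unbounded likelihood ratios.

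We obtain three results. The first is the order of the loss for a misspecified decoder, with the exact constant in the regular polynomial regime. The second identifies the least favourable copulas for the independence decoder and shows that the polynomial penalty begins in dimension three. The third shows that, for normal margins, fitting the independence model turns this penalty into a loss bounded away from zero.

Section 2 introduces the model and an example. Section 3 states the results, and Section 4 applies them to common copula families. A discussion follows, and the proofs are in the Appendix.

## 2 Decoding with a Working Model

### 2.1 The General Model

Let $K,d\ge2$. The hidden chain $(X_t)_{t\in\mathbb Z}$ is stationary on $\{1,\dots,K\}$, with transition matrix
$$\Gamma_\varepsilon=I+\varepsilon Q .$$
The fixed matrix $Q$ has zero row sums and positive off-diagonal entries $q_{kj}$. The stationary law $\pi$ does not depend on $\varepsilon$.

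Given the chain, the observations $Y_t\in\mathbb R^d$ are independent, with law $H_k=C_k(F_{k,1},\dots,F_{k,d})$ in state $k$. Each $C_k$ is a copula, and each margin has a positive density $f_{k,h}$ on $\mathbb R$. We use two conditions where indicated.

**(M)** Any two states differ in at least one margin.

**(P)** Every $C_k$ has a positive density, so that $H_k$ has a positive density $h_k$.

A *working model* consists of positive functions $g_1,\dots,g_K$, which need not integrate to one. It defines the posterior
$$\tilde P(x_{1:T})\ \propto\ \pi_{x_1}\prod_{t=2}^T\gamma_{x_{t-1}x_t}\prod_{t=1}^Tg_{x_t}(Y_t).\tag{1}$$
Local decoding chooses $\hat X_t$ to maximize $\tilde P(x_t=\cdot)$, with any rule for ties. Its zero-one loss is
$$\hat\ell_T=\frac1T\sum_{t=1}^T\mathbb 1\{\hat X_t\ne X_t\}.$$
We write $\ell_g(\varepsilon)$ for the upper or lower limit of $E\hat\ell_T$ as $T\to\infty$. Every statement holds for both. The *independence decoder* uses $g_k=\prod_hf_{k,h}$, and its loss is $\ell_{\rm ind}$. The choice $g_k=h_k$ gives the optimal loss $\ell_{\rm opt}$.

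For $k\ne j$ and $Y\sim H_k$, define
$$R_{kj}=\frac{g_j(Y)}{g_k(Y)},\qquad m_{kj}(s)=E R_{kj}^s,\qquad \kappa_{kj}=\sup\{s>0:m_{kj}(s)<1\},\qquad \kappa=\min_{k\ne j}\kappa_{kj},$$
with $\sup\emptyset=0$. By convexity, $m_{kj}<1$ on $(0,\kappa_{kj})$. By Fatou's lemma, $m_{kj}(\kappa_{kj})\le1$ when $\kappa_{kj}$ is finite.

### 2.2 The Role of Dimension: an Illustration

Suppose that all margins in state $k$ are $N(\mu_k,1)$, with distinct $\mu_k$. Let every state have the Gauss copula with common correlation $\rho\in[0,1)$. For the independence decoder, $\log R_{kj}$ is normal and
$$\kappa=\frac1{1+(d-1)\rho},$$
however far apart the means are. The results of Section 3 give the following orders for the loss.

| Regime | True copula | Independence, true parameters | Independence, fitted near the truth |
|---|---|---|---|
| $(d-1)\rho<1$ | $\varepsilon$ | $\varepsilon$ | $O(\varepsilon)$ |
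| $(d-1)\rho>1$ | $\varepsilon$ | $\varepsilon^{2\kappa}\log(1/\varepsilon)$ | bounded away from $0$ |

The second regime is empty when $d=2$. Informally, a false excursion to another state needs two switches, and hence a likelihood ratio of about $\varepsilon^{-2}$. The working model finds such evidence at rate $\varepsilon^{2\kappa}$. False excursions therefore outnumber true switches when $\kappa<1/2$.

## 3 Theoretical Results

Section 3.1 treats decoding with known margins and transitions. In Section 3.2 these are estimated.

### 3.1 Analysis of the Decoder

Call a pair $(k,j)$ with $0<\kappa_{kj}<\infty$ *regular* if $m_{kj}(\kappa_{kj})=1$, $E[R_{kj}^{\kappa_{kj}}\log^+R_{kj}]<\infty$, and $\log R_{kj}$ is non-arithmetic. Let $R_1,R_2,\dots$ be independent copies of $R_{kj}$. For a regular pair, the limit
$$b_{kj}=\lim_{z\to\infty}z^{\kappa_{kj}}\,P(1+R_1+R_1R_2+\cdots>z)$$
is finite and positive (Appendix A.1). Put
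$$B_{kj}=2\kappa_{kj}\,\pi_k\,(q_{kj}q_{jk})^{\kappa_{kj}}\,b_{kj}^2 .$$

**Theorem 3.1.** *Consider any working model with $\kappa>0$, and let $\varepsilon\to0$.*

*(a) If $m_{kj}(1/2)<1$ for all $k\neq j$, and in particular if $\kappa>1/2$, then $\ell_g(\varepsilon)=O(\varepsilon)$. Under (P), every decoder has loss at least $c\varepsilon$ for some $c>0$.*

*(b) If $\kappa\le1/2$, then for some constant $A$,*
$$\varepsilon^{2\kappa+o(1)}\le\ell_g(\varepsilon)\le A\,\varepsilon^{2\kappa}\log(1/\varepsilon).$$

*(c) If $\kappa\le1/2$ and $(k,j)$ is a regular pair with $\kappa_{kj}=\kappa$, then $\ell_g(\varepsilon)\ge(B_{kj}+o(1))\,\varepsilon^{2\kappa}\log(1/\varepsilon)$. If (P) holds and all pairs with $\kappa_{kj}=\kappa$ are regular, then*
$$\ell_g(\varepsilon)\sim\Big(\sum_{(k,j):\,\kappa_{kj}=\kappa}B_{kj}\Big)\,\varepsilon^{2\kappa}\log(1/\varepsilon).$$

For $g_k=h_k$, the quantity $m_{kj}(1/2)$ is a Hellinger affinity. Part (a) thus recovers the known order $\ell_{\rm opt}\asymp\varepsilon$ under (M) and (P).

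We next fix the margins and vary the copulas. Let $\psi_{kj,h}$ be the quantile function of $(f_{j,h}/f_{k,h})(Y_h)$ when $Y_h\sim F_{k,h}$. Define $\kappa^*$ in the same way as $\kappa$, using
$$m^*_{kj}(s)=\int_0^1\prod_{h=1}^d\psi_{kj,h}(u)^s\,du .$$
This exponent depends only on the margins. Below, $\sup_C$ runs over all copulas $C_1,\dots,C_K$.

**Theorem 3.2.** *Assume (M), and let $\varepsilon\to0$.*

*(a) If $d=2$ and (P) holds, then $\ell_{\rm ind}(\varepsilon)\asymp\ell_{\rm opt}(\varepsilon)\asymp\varepsilon$.*

*(b) We have $\kappa^*\ge1/d$. The worst loss $\sup_C\ell_{\rm ind}(\varepsilon)$ is $O(\varepsilon)$ if $\kappa^*>1/2$, and equals $\varepsilon^{2\kappa^*+o(1)}$ otherwise. In every case it is $O(\varepsilon^{2/d}\log(1/\varepsilon))$.*

*(c) If $F_{k,h}=N(\mu_k+\mu'_h,\sigma^2)$ with distinct $\mu_k$, then*
$$\sup_C\ell_{\rm ind}(\varepsilon)\asymp\varepsilon^{2/d}\log(1/\varepsilon).$$
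*The comonotonicity copula attains this order.*

*(d) The tempered model $g_k=\prod_hf_{k,h}^{\,w}$ has $\sup_C\ell_g(\varepsilon)=O(\varepsilon)$ whenever $0<w<2/d$. For the margins in (c), this fails for every $w\ge2/d$.*

The margins in (c) have the form used in the simulation study of Zimmerman et al. (2022). Section 2.2 shows that copulas with positive densities come arbitrarily close to the exponent $2/d$. Tempering is a familiar correction for composite likelihoods (Ribatet, Cooley and Davison, 2012). Part (d) identifies the powers that protect the order of the decoding loss against all copulas.

### 3.2 Analysis of the Fitted Model

In practice the parameters of the independence model are estimated. Let $f(y;\lambda)$ be the product of $d$ normal densities, with means and positive variances collected in $\lambda$. Suppose that the true margins in state $k$ are normal, with parameter $\lambda_k^0$.

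Let $\mathcal L_T(\nu,\Gamma,\boldsymbol\lambda)$ be the log-likelihood of the $K$-state HMM with initial law $\nu$, transition matrix $\Gamma$ and densities $f(\cdot;\lambda_k)$. A *fitting set* $\mathcal N$ is a compact set of pairs $(\Gamma,\boldsymbol\lambda)$ that contains a relative neighbourhood of $(I,\boldsymbol\lambda^0)$ and does not depend on $\varepsilon$ or $T$. It may include all stochastic matrices.

We maximize $\mathcal L_T$ over $\nu$ and $\mathcal N$, and decode using the fitted parameters in (1). Let $\hat\ell_T^{\rm fit}$ be the resulting loss under the most favourable permutation of the labels.

**Theorem 3.3.** *Assume (M), (P) and normal margins, and let $\kappa$ be the exponent of the independence decoder. The following hold for any choice of maximizers.*

*(a) If $\kappa<1/2$, then for every fitting set there are $c,\varepsilon_0>0$ such that, for each $\varepsilon<\varepsilon_0$,*
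$$\liminf_{T\to\infty}\hat\ell_T^{\rm fit}\ge c\quad\text{almost surely}.$$

*(b) If $\kappa>1/2$, which always holds when $d=2$, then for every sufficiently small fitting set there are $A,\varepsilon_0>0$ such that, for each $\varepsilon<\varepsilon_0$,*
$$\limsup_{T\to\infty}\hat\ell_T^{\rm fit}\le A\varepsilon\quad\text{almost surely}.$$

In case (a), the true model improves on the fitted independence model by a factor of order $1/\varepsilon$. No larger order is possible, because $\ell_{\rm opt}\asymp\varepsilon$. The restriction to a small fitting set in (b) cannot be dropped, as the remark after the proof shows.

## 4 Examples and Applications

### 4.1 Gauss Copulas and Tail Dependence

A copula is *tail dependent* if $\liminf_{u\downarrow0}u^{-1}P(U_1\le u,\dots,U_d\le u)>0$, or if the same holds for $1-U$. Examples are the Clayton copulas with $\theta>0$, the Gumbel and Joe copulas with $\theta>1$, and the nonsingular $t$ copulas.

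**Proposition 4.1.** *Assume (M) and consider the independence decoder.*

*(a) Let $C_k$ be a Gauss copula whose correlation matrix $\Sigma$ has largest eigenvalue $\|\Sigma\|$. Then $\kappa_{kj}\ge1/\|\Sigma\|$ for all margins. If the margins in states $k$ and $j$ are normal with unit variances and mean difference $\delta$, then $\kappa_{kj}=|\delta|^2/\delta^\top\Sigma\delta$.*

*(b) Let $C_k$ be tail dependent, and let the margins be normal with $\sigma_{j,h}>\sigma_{k,h}$ for every $h$. Then, whatever the means,*
$$\kappa_{kj}\le\frac1v,\qquad v=\sum_{h=1}^d\Big(1-\frac{\sigma_{k,h}^2}{\sigma_{j,h}^2}\Big).$$

Together with Theorem 3.1, part (a) shows that ignoring a common Gauss copula gives loss $O(\varepsilon)$ for all margins satisfying (M) exactly when $\|\Sigma\|<2$.

Part (b) does not involve the strength of the dependence. For $d=3$, variance ratios above three give $v>2$. Under (P), Theorem 3.3(a) then applies even if $C_k$ is a Clayton copula with arbitrarily small $\theta>0$.

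### 4.2 A Wrong Copula Can Be Worse than None

**Proposition 4.2.** *Let $K=d=2$. Both states have the Frank copula with parameter $\theta>0$. The margins are $N(0,1)$ in state 1 and $N(0,\sigma^2)$ in state 2, with $\sigma>1$. Let $g_k$ be the bivariate normal density with the true mean and covariance of state $k$, and let $\rho$ be its correlation. Then*
$$0<\kappa\le\frac{1-\rho}{1-\sigma^{-2}} .$$

As $\theta\to\infty$ we have $\rho\to1$. The working Gauss copula therefore gives a loss $\varepsilon^{2\kappa+o(1)}$ with an arbitrarily small exponent, while the independence decoder has loss of order $\varepsilon$.

### 4.3 The Occupancy Model

The occupancy model fitted by Zimmerman et al. (2022) is bivariate and has switching probabilities below $0.02$. The small gain they report is in keeping with Theorem 3.2(a), although an asymptotic result cannot account for a particular data set.

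Their unoccupied state has a Clayton copula, and the two estimated variance ratios are about $125$ and $13.3$. This gives $v\approx1.917$. Consider adding a third normal coordinate with variance ratio at least $1.1$, keeping the same copula families. Then $v>2$, and the extended model falls under Theorem 3.3(a).

## 5 Discussion

For slowly switching chains with informative margins, the value of a copula depends sharply on dimension. With two coordinates, positive copula densities and known parameters, it changes only the constant in the loss. With three coordinates it can change the exponent. When the independence model is fitted, the copula can decide whether the loss tends to zero at all. Bivariate experiments may therefore substantially understate the benefit of copula modelling.

The constants depend on the model, and the lower bounds may be numerically small when dependence is weak. We have not treated sample sizes comparable to $1/\varepsilon$, the fitted model at $\kappa=1/2$, or fitted margins outside the normal family.

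## A Appendix

### A.1 Results Used from the Literature

**Forgetting** (Cappé, Moulines and Rydén, 2005, Section 4.3). Suppose that $\Gamma$ has positive entries. In a posterior of the form (1), changing the values imposed on $x_{t-n}$ and $x_{t+n}$ changes the law of $x_t$ by at most $A\varrho^n$ in total variation. The constants $A$ and $\varrho<1$ depend only on $\Gamma$.

**Tails of perpetuities** (Kesten, 1973; Goldie, 1991, Theorem 4.1). Let $R_i>0$ be iid. Suppose that $ER_1^\kappa=1$ and $E[R_1^\kappa\log^+R_1]<\infty$ for some $\kappa>0$, and that $\log R_1$ is non-arithmetic. Then $P(1+R_1+R_1R_2+\cdots>z)\sim bz^{-\kappa}$ for some $b\in(0,\infty)$.

**Gaussian Hölder inequality** (Chen, Dafnis and Paouris, 2015, Theorem 1). Let $Z\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix, and let $p\ge\|\Sigma\|$. For nonnegative measurable $\varphi_h$,
$$E\prod_h\varphi_h(Z_h)\le\prod_h\{E\varphi_h(Z_h)^p\}^{1/p}.$$

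### A.2 Two Lemmas

The letters $A$ and $c$ denote positive constants, independent of $\varepsilon$, that may change from line to line. Let $q_-$ and $q_+$ be the smallest and largest off-diagonal entries of $Q$, and put $\bar q=Kq_+$.

As in the analysis of sequence detectors (Forney, 1972), we split a path $x$ into *error runs*, the maximal intervals on which $x_t\ne X_t$. For a finite interval $I$, let $\mathcal P(I)$ be the set of paths that differ from $X$ exactly on $I$. Let $N_I(x)$ count the switches of $x$ on the $|I|+1$ edges meeting $I$, and put $n_I=N_I(X)$. Every $x\in\mathcal P(I)$ satisfies
$$N_I(x)\ge2-n_I .\tag{2}$$
Indeed, if $n_I=0$, then $x$ switches at both ends. If $n_I=1$, its values just before and just after $I$ differ.

**Lemma A.1.** *Let $s,r\in(0,1)$. Let $\xi_t(j)\ge0$ be a fixed function of $(X_t,Y_t,j)$ with $E[\xi_t(j)^s\mid X_t=k]\le r$ for $j\neq k$. Define*
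$$W_a(I)=\sum_{x\in\mathcal P(I)}a^{N_I(x)}\,(aq_-/q_+)^{-n_I}\prod_{t\in I}\xi_t(x_t),$$
*and let $W_a'(I)$ be the part of this sum with $N_I(x)\ge3$. There are $a_0>0$, $A$ and $\varrho<1$, depending only on $(Q,s,r)$, such that for $q_+\varepsilon\le a\le a_0$,*
$$\begin{aligned}
E[\log(1+W_a(I));\,n_I=0]&\le Aa^{2s}\varrho^{|I|},\\
E[\log(1+W'_a(I));\,n_I=0]&\le Aa^{3s}\varrho^{|I|},\\
E[\log(1+W_a(I));\,n_I\ge1]&\le A\varepsilon\varrho^{|I|}.
\end{aligned}$$

*Proof.* Choose $u>0$ with $r(1+u)^3<1$. For $0\le z\le u$,
$$\sum_{N\ge i}\binom{|I|+1}{N}z^N\le(z/u)^i(1+u)^{|I|+1}.\tag{3}$$
At most $\binom{|I|+1}{N}K^N$ paths in $\mathcal P(I)$ have $N$ switches. Use the subadditivity of $w\mapsto w^s$, conditional independence, (2), and (3) with $z=Ka^s$. This gives
$$E[W_a(I)^s\mid X]\le A\,(aq_-/q_+)^{-sn_I}\,a^{s(2-n_I)_+}\{r(1+u)\}^{|I|}.\tag{4}$$
When $n_I=0$, the same argument bounds the moment of $W_a'(I)$ with $a^{3s}$ in place of $a^{2s}$. Since $\log(1+w)\le w^p/p$ for $0<p\le1$, the first two claims follow.

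Next, $P(n_I=n)\le\binom{|I|+1}{n}(\bar q\varepsilon)^n$. By (4), the event $n_I=1$ contributes at most $A\varepsilon(|I|+1)\{r(1+u)\}^{|I|}$.

For $n_I\ge2$ we take $p=s/2$. By Jensen's inequality and (4),
$$E[W_a(I)^{s/2}\mid X]\le A(q_-\varepsilon)^{-sn_I/2}\{r(1+u)\}^{|I|/2}.$$
Apply (3) with $i=2$ and $z=\bar q\varepsilon(q_-\varepsilon)^{-s/2}$, which is at most $u$ when $a_0$ is small. The contribution is at most $A\varepsilon^{2-s}\{r(1+u)^3\}^{|I|/2}$. ∎

We combine this lemma with the following form of Markov's inequality, valid for nonnegative $w_i$:
$$P\Big(\sum_iw_i\ge\delta\Big)\le\frac{\sum_iE\log(1+w_i)}{\log(1+\delta)}.\tag{5}$$

**Lemma A.2.** *Let $(R_t)_{t\in\mathbb Z}$ be independent copies of $R_{kj}$. Put $P_0=1$, $P_n=R_1\cdots R_n$ and $M^+=\sum_{n\ge0}P_n$. Define $M^-$ likewise from $R_{-1},R_{-2},\dots$, and let*
$$V=M^-R_0M^+=\sum_{I\ni0}\prod_{t\in I}R_t .$$

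*(i) Suppose that $m_{kj}(s)\le1$ and $m_{kj}(3s/4)\le r<1$ for some $s\in(0,1]$. Then $P(M^+>z)\le Az^{-s}$ for $z>0$, and $P(V>z)\le Az^{-s}\log z$ for $z\ge2$. Here $A$ depends only on $(s,r)$.*

*(ii) If the pair is regular, then $P(V>z)\sim\kappa_{kj}b_{kj}^2z^{-\kappa_{kj}}\log z$.*

*(iii) If $0<\kappa_{kj}<s$, then for all large $z$ there is $n(z)\le A\log z$ with $P(P_{n(z)}\ge z)\ge z^{-s}$.*

*Proof.* (i) Since $P_n^s$ is a nonnegative supermartingale, $P(P_n\ge y\text{ for some }n)\le y^{-s}$. For $i\ge1$, let $N_i$ count the visits of $P_n$ to $[z4^{-i},z4^{1-i})$. If all $P_n<z$ and all $N_i\le2^{i-2}$, then $M^+\le z$.

The $i$th interval is visited with probability at most $4^{is}z^{-s}$. After the first visit, a return $n$ steps later has probability at most $P(P_n\ge1/4)\le4r^n$. The strong Markov property gives
$$P(M^+>z)\le z^{-s}\Big(1+A\sum_{i\ge1}4^{is}r^{2^{i-2}}\Big)\le Az^{-s}.$$
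Now $R_0M^+$ has the law of $M^+-1$ and is independent of $M^-$. Hence
$$P(V>z,\ M^-\le y)\le Az^{-s}E[(M^-)^s;M^-\le y]\le Az^{-s}(1+\log y),\qquad y\ge1.\tag{6}$$
Take $y=z$ and add $P(M^->z)$. By symmetry, (6) also holds with $M^+$ in place of $M^-$.

(ii) Write $\kappa$ and $b$ for $\kappa_{kj}$ and $b_{kj}$, and fix a large $D$. The event $M^->z/D$ has probability $O(z^{-\kappa})$. On its complement,
$$P(V>z\mid M^-)=(b+o(1))(M^-/z)^\kappa,$$
where the error tends to zero uniformly as $D\to\infty$. Finally, $E[(M^-)^\kappa;M^-\le z/D]\sim\kappa b\log z$. Let $z\to\infty$ and then $D\to\infty$.

(iii) Strict convexity gives $m_{kj}(s)>1$, possibly with value $\infty$. For large $D$, the function $\tilde m(p)=E[R_0^p;D^{-1}\le R_0\le D]$ therefore exceeds one at $s$ and is below one on $(0,\kappa_{kj})$. So there is $s'<s$ with $\tilde m(s')=1$ and $\mu=\tilde m'(s')>0$.

Tilt the law of each $R_t$ by $R_t^{s'}\mathbb 1\{D^{-1}\le R_t\le D\}$, and take $n=\lceil(1+\eta)\mu^{-1}\log z\rceil$. Under the tilted law, $z\le P_n\le z^{1+2\eta}$ with probability tending to one. Thus, for large $z$,
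$$P(P_n\ge z)\ge\tfrac12z^{-s'(1+2\eta)}.$$
Choose $\eta>0$ with $s'(1+2\eta)<s$. ∎

### A.3 Proof of Theorem 3.1

**Reduction to time zero.** Consider the working posterior on paths that agree with $X$ outside $[-n,n]$. By forgetting, its marginal at time zero converges uniformly to a random vector $p(\cdot)$. The time shifts of $p$ also approximate the marginals of (1) uniformly, away from the endpoints. Hence
$$P\Big(p(X_0)<\max_{j\ne X_0}p(j)\Big)\le\ell_g(\varepsilon)\le P\Big(p(X_0)\le\max_{j\ne X_0}p(j)\Big).\tag{7}$$
The inequalities for $p$ below are obtained at finite $n$ and pass to the limit.

Let $w(I)$ be the total posterior weight of $\mathcal P(I)$, divided by the weight of $X$. Distinct error runs meet disjoint sets of edges, so the relative weight of a path factors over its runs. Deleting the run through zero shows that
$$\sum_{j\ne X_0}\frac{p(j)}{p(X_0)}\le\sum_{I\ni0}w(I).\tag{8}$$
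Suppose that all $m_{kj}(s_0)\le r<1$, where $0<s_0<1$. Choose $\beta>0$ with $e^{\beta s_0}r<1$, and put $\xi_t(j)=e^\beta g_j(Y_t)/g_{X_t}(Y_t)$. For small $\varepsilon$ we have $(1-\bar q\varepsilon)^{-|I|-1}\le e^{\beta|I|}$ for all $I$. Therefore $w(I)\le W_{q_+\varepsilon}(I)$ term by term, and Lemma A.1 applies with exponent $s_0$.

**Part (a).** Take $s_0=1/2$. Exactly $n$ intervals of length $n$ contain zero. So (5), (7), (8) and Lemma A.1 give $\ell_g\le A\varepsilon$, with $A$ depending only on $(Q,r)$.

For the lower bound, reveal every state except $X_t$ to the decoder. Considering only the event $X_{t-1}=1$, $X_{t+1}=2$, its error probability is at least
$$\pi_1\gamma_{12}\min(\gamma_{11},\gamma_{22})\int\min(h_1,h_2)\ge c\varepsilon .$$

**Upper bounds in (b) and (c).** Write $Y_t=Y_t^{(X_t)}$, where the variables $Y_t^{(k)}\sim H_k$ are independent of each other and of $X$. Build $V_{kj}$ and $M_{kj}^\pm$ as in Lemma A.2, from the ratios $(g_j/g_k)(Y_t^{(k)})$. Put $L=\lceil\log^2(1/\varepsilon)\rceil$.

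On $\{X_0=k\}$, a run through zero with $n_I=0$ and two switches is constant at some $j\ne k$. If $|I|\le2L+1$, its transition factor is
$$\gamma_{kj}\gamma_{jk}\,\gamma_{jj}^{|I|-1}\gamma_{kk}^{-|I|-1}=(1+o(1))\,\varepsilon^2q_{kj}q_{jk},$$
uniformly in $I$. The deletion argument thus gives
$$\frac{p(j)}{p(k)}\le(1+o(1))\,\varepsilon^2q_{kj}q_{jk}V_{kj}+\Xi .\tag{9}$$
Here $\Xi$ is the total weight of the runs through zero that have $n_I\ge1$, at least three switches, or $|I|>L$. By Lemma A.1 and (5),
$$P(\Xi>\delta)\le A_\delta(\varepsilon+\varepsilon^{3s_0}).\tag{10}$$

Suppose now that $s\le1/2$, and that all pairs satisfy $m_{kj}(s)\le1$ and $m_{kj}(3s/4)\le r<1$. Take $s_0=3s/4$ and $\delta=1/2$. Then (7), (9), (10) and Lemma A.2(i) give
$$\ell_g(\varepsilon)\le A\varepsilon^{2s}\log(1/\varepsilon)\qquad(\varepsilon<\varepsilon_0),\tag{11}$$
where $A$ and $\varepsilon_0$ depend only on $(Q,s,r)$. The choice $s=\kappa$ proves the upper bound in (b).

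With $s_0=3\kappa/4$ and any $\delta\in(0,1)$, we also obtain
$$\ell_g(\varepsilon)\le\sum_{k\ne j}\pi_k\,P\big((1+o(1))\varepsilon^2q_{kj}q_{jk}V_{kj}\ge1-\delta\big)+O(\varepsilon^{2\kappa}).$$
Pairs with $\kappa_{kj}>\kappa$ are negligible by Lemma A.2(i). Applying Lemma A.2(ii) to the others, and then letting $\delta\to0$, proves the upper bound in (c).

**A lower bound on the posterior odds.** Fix a pair with $\kappa_{kj}=\kappa\le1/2$, and drop its subscripts from $V$ and $M^\pm$. Let $\mathcal S$ be the event that $X_t=k$ for $|t|\le L+1$. It has probability $\pi_k-o(1)$ and is independent of the array $(Y_t^{(i)})$.

Let $V^L$ be the part of $V$ that comes from intervals $I\subset[-L,L]$. Let $\Xi^+$ be the sum of $w(I)$ over $1\le\min I\le L+1$, and define $\Xi^-$ symmetrically.

Given $x_0=X_0$, an interval $I\not\ni0$ is an error run with posterior probability at most $w(I)$. So $x$ agrees with $X$ on $[-L-1,L+1]$ with conditional posterior probability at least $1-\Xi^--\Xi^+$. Into each such path we may insert any constant run with $0\in I\subset[-L,L]$, and the resulting paths are distinct. Hence, on $\mathcal S$,
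$$\frac{p(j)}{p(k)}\ge(1-o(1))\,\varepsilon^2q_{kj}q_{jk}\,V^L\,(1-\Xi^--\Xi^+).\tag{12}$$

The variable $\Xi^+$ involves only $X$ and observations at positive times, so it is independent of $M^-$. Likewise, $\Xi^-$ is independent of $M^+$. By Lemma A.1, (5) and Lemma A.2(i), for $0<s_0<\kappa$ and $\eta,\delta>0$,
$$P\big(\max(\Xi^-,\Xi^+)>\delta,\ \min(M^-,M^+)>\varepsilon^{-\eta}\big)\le A_\delta L\,\varepsilon^{2s_0+\eta\kappa}.\tag{13}$$

**Lower bound in (b).** Fix $s\in(\kappa,5\kappa/4)$. Choose $r_0>0$ with $P(R_0\ge r_0)\ge1/2$, and $D\ge2$ with $D^2r_0q_{kj}q_{jk}\ge4$. Put $z=D/\varepsilon$, and take $n=n(z)$ from Lemma A.2(iii). For small $\varepsilon$ we have $n\le L$. The event
$$\mathcal S\cap\{R_{-n}\cdots R_{-1}\ge z,\ R_0\ge r_0,\ R_1\cdots R_n\ge z\}$$
has probability at least $c\varepsilon^{2s}$. On this event, (12) gives $p(j)>p(k)$ unless $\max(\Xi^-,\Xi^+)>1/4$. By (13) with $\eta=1$ and $s_0>3\kappa/4$, the exception has probability $o(\varepsilon^{2s})$. Since $s$ can be arbitrarily close to $\kappa$, the claim follows from (7).

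**Lower bound in (c).** Fix $\eta>0$ and $\delta\in(0,1/8)$, and consider
$$\mathcal E_{kj}=\mathcal S\cap\big\{\varepsilon^2q_{kj}q_{jk}V^L>1+4\delta,\ \ \min(M^-,M^+)>\varepsilon^{-\eta},\ \ \max(\Xi^-,\Xi^+)\le\delta\big\}.$$
By (12), $p(j)>p(k)$ on this event when $\varepsilon$ is small. To estimate its probability we start from Lemma A.2(ii) and account for three restrictions.

- For $0<s_0<\kappa$, we have $E(V-V^L)^{s_0}\le\sum_{n>L}n\,m_{kj}(s_0)^n$. This is smaller than every power of $\varepsilon$, so truncation is negligible.
- By (6), the restriction on $M^\pm$ removes probability at most $A\varepsilon^{2\kappa}(1+\eta\log(1/\varepsilon))$.
- By (13) with $s_0$ close to $\kappa$, the restriction on $\Xi^\pm$ removes $o(\varepsilon^{2\kappa})$.

Consequently,
$$P(\mathcal E_{kj})\ge\big\{B_{kj}(1+4\delta)^{-\kappa}-A\eta-o(1)\big\}\,\varepsilon^{2\kappa}\log(1/\varepsilon).$$
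Letting $\eta,\delta\to0$ proves the bound for one pair.

It remains to add these bounds under (P). Events with different $k$ are disjoint. Suppose that $\kappa_{kj}=\kappa_{kl}=\kappa$ with $j\ne l$. Since $\kappa_{jl}>0$, the functions $g_j$ and $g_l$ differ on a set of positive Lebesgue measure. Both $R_{kj}^\kappa$ and $R_{kl}^\kappa$ have mean one, so the Cauchy–Schwarz inequality is strict and $E(R_{kj}R_{kl})^{\kappa/2}<1$. Therefore, for some $r<1$,
$$E(V_{kj}V_{kl})^{\kappa/2}\le\sum_{I,I'\ni0}r^{|I\cup I'|}<\infty .$$
Markov's inequality gives $P(\mathcal E_{kj}\cap\mathcal E_{kl})=O(\varepsilon^{2\kappa})$, which is negligible. ∎

### A.4 Proofs of Theorem 3.2 and the Propositions

Fix $k\ne j$ and put $r_h=(f_{j,h}/f_{k,h})(Y_h)$, where $Y\sim H_k$. Then $Er_h=1$. For $0<u<1$ we have $Er_h^u\le1$, with strict inequality when the two margins differ.

*Proof of Theorem 3.2.* Hölder's inequality gives, for every copula,
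$$m_{kj}(s)\le\prod_{h=1}^d(Er_h^{sd})^{1/d}.\tag{14}$$
The right side depends only on the margins. It equals one at $s=1/d$, and by (M) it is below one for $0<s<1/d$.

(a) If $d=2$ and $m_{kj}(1/2)=1$, then $r_1=r_2$ almost surely. By (P), this identity holds for Lebesgue-almost every $(y_1,y_2)$. Both ratios are then constant, contrary to (M). So $m_{kj}(1/2)<1$, and Theorem 3.1(a) applies.

(b) For every copula,
$$m_{kj}(s)=\int_{\mathbb R_+^d}P(r_h^s>z_h\text{ for all }h)\,dz\le\int_{\mathbb R_+^d}\min_hP(r_h^s>z_h)\,dz=m^*_{kj}(s).$$
One copula attains equality for all $s$. To construct it, draw a uniform variable $U$, and then draw each $Y_h$ from $F_{k,h}$ conditioned on $r_h=\psi_{kj,h}(U)$.

Applying (14) to this copula gives $\kappa^*\ge1/d$. Using it for a pair that attains $\kappa^*$ gives a model with $\kappa=\kappa^*$, so the lower bound follows from Theorem 3.1(b). The upper bounds follow from the uniform constant in the proof of Theorem 3.1(a) when $\kappa^*>1/2$, and from (11) with $s=\kappa^*$ otherwise. The final claim is (11) with $s=1/d$.

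(c) Under comonotonicity, $\log R_{kj}\sim N(-d\Delta^2/2,\,d^2\Delta^2)$, where $\Delta=(\mu_j-\mu_k)/\sigma$. Every pair is regular with exponent $1/d$. Apply Theorem 3.1(c).

(d) Tempering replaces $m_{kj}(s)$ by $m_{kj}(ws)$. If $w<2/d$, then (14) keeps $m_{kj}(w/2)$ below one uniformly over copulas, and Theorem 3.1(a) applies with a uniform constant. If $w\ge2/d$, the example in (c) is regular with exponent $1/(dw)\le1/2$. Then $\ell_g/\varepsilon\to\infty$ by Theorem 3.1(c). ∎

*Proof of Proposition 4.1.* (a) With $p=\|\Sigma\|$, the Gaussian Hölder inequality gives $m_{kj}(s)\le\prod_h(Er_h^{sp})^{1/p}<1$ for $0<s<1/p$. For the stated normal margins,
$$\log m_{kj}(s)=\tfrac12\big(s^2\delta^\top\Sigma\delta-s|\delta|^2\big).$$

(b) We treat the lower tail; the upper tail is symmetric. Let $Z_h=(Y_h-\mu_{k,h})/\sigma_{k,h}$. Then $\log r_h$ is a quadratic in $Z_h$ with positive leading coefficient $(1-\sigma_{k,h}^2/\sigma_{j,h}^2)/2$. For large $z$, the event that all $Z_h\le-z$ implies $\log R_{kj}\ge vz^2/2-Az$. This event has probability at least $c\,\Phi(-z)$. Letting $z\to\infty$ shows that $m_{kj}(s)=\infty$ for $s>1/v$. ∎

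*Proof of Proposition 4.2.* Let $Z$ have the Frank copula and standard normal margins, with correlation matrix $\Sigma$. Put $S=Z^\top\Sigma^{-1}Z/2$, so that $ES=1$. In distribution,
$$\log R_{12}=(1-\sigma^{-2})S-\log\sigma^2,\qquad \log R_{21}=(1-\sigma^2)S+\log\sigma^2 .$$
Both variables have negative means and finite moment generating functions near zero. Hence $\kappa>0$.

The Frank density is bounded below by a positive constant, and the largest eigenvalue of $\Sigma^{-1}$ is $1/(1-\rho)$. Comparison with two independent standard normal variables shows that $Ee^{uS}=\infty$ for $u\ge1-\rho$. This gives the upper bound. ∎

### A.5 Proof of Theorem 3.3

We write $\tilde P$ and $\tilde E$ for the working posterior and its expectation at the parameter under consideration. Let $N(x)$ count the switches of $x$ on $[1,T]$. Put
$$\mathcal B=\sum_k\pi_k\int\log f(y;\lambda_k^0)\,dH_k(y).$$
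Gibbs' inequality, applied to each margin, shows that $\lambda^0_k$ maximizes $\int\log f(y;\lambda)\,dH_k(y)$.

By compactness there is a function $G(y)=A(1+|y|^2)$ such that
$$|\log f(y;\lambda)|\le G(y),\qquad|\log f(y;\lambda)-\log f(y;\lambda')|\le|\lambda-\lambda'|\,G(y)\tag{15}$$
for all state parameters occurring in $\mathcal N$. The moments of $G(Y_t)$ do not depend on $\varepsilon$. The process $(X_t,Y_t)$ is mixing, so the ergodic theorem also applies to its consecutive blocks.

#### Part (a)

We first show that the maximum of $\mathcal L_T/T$ exceeds $\mathcal B$ by a fixed amount. We then show that every parameter achieving such an excess decodes badly.

**Step 1: spurious switches increase the likelihood.** Choose a pair and a number $s$ with $\kappa_{kj}<s<1/2$. By (14), $\kappa_{kj}>0$. Let $\Gamma^\dagger$ have all off-diagonal entries equal to $a$, and take $\nu$ uniform. Put $z=e/a^2$, and let $n=n(z)$ be as in Lemma A.2(iii).

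Cut time into blocks of length $n+2$. Call a block *good* if $X=k$ throughout it and the product of $(g_j/g_k)(Y_t)$ over its $n$ interior times is at least $z$. Modify $X$ by putting state $j$ on the interior of each good block. Each modification adds two switches, and $\log z+2\log a=1$. Keeping only this path in the likelihood gives, for small $a$,
$$\liminf_T\frac{\mathcal L_T(\nu,\Gamma^\dagger,\boldsymbol\lambda^0)}T\ge\mathcal B-2Ka-\bar q\varepsilon\log\frac1a+\frac{\pi_k(1-\bar q\varepsilon)^{n+1}z^{-s}}{n+2}.$$
At $\varepsilon=0$ the last term is at least $ca^{2s}/\log(1/a)$. This exceeds $2Ka$ for small $a$, because $2s<1$. Fix such an $a$ with $(\Gamma^\dagger,\boldsymbol\lambda^0)\in\mathcal N$. There is then $\eta>0$ such that, for all small $\varepsilon$,
$$\liminf_TT^{-1}\max\mathcal L_T\ge\mathcal B+2\eta\quad\text{almost surely}.\tag{16}$$

**Step 2: exceptional transitions are rare.** Fix $(\Gamma^*,\boldsymbol\lambda^*)\in\mathcal N$. Call a transition *exceptional* if it has probability zero under $\Gamma^*$ or joins two different communicating classes of $\Gamma^*$. Let $J(x)$ count the exceptional transitions of $x$, and let $Z(x)$ count those of probability zero. Between two transitions of probability zero, the class can change at most $K-1$ times. Hence $J\le K(Z+1)$.

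Suppose that the entries of $\Gamma$ are within $\zeta<1$ of those of $\Gamma^*$. Multiply by $1/\zeta$ the entries of $\Gamma$ at which $\Gamma^*$ vanishes. Each row sum is then at most $K+1$, so the prior mean of $\zeta^{-Z}$ is at most $(K+1)^T$.

The density of the posterior with respect to the prior is at most $\exp\{2\sum_tG(Y_t)\}$. By Jensen's inequality,
$$\tilde EZ\le\frac{T\log(K+1)+2\sum_tG(Y_t)}{\log(1/\zeta)} .$$
Thus, for any $\delta>0$, there is a neighbourhood of $(\Gamma^*,\boldsymbol\lambda^*)$, independent of $\varepsilon$, on which
$$\tilde EJ\le\delta T.\tag{17}$$
This holds almost surely for all large $T$, uniformly over the neighbourhood and over $\nu$.

Call two states *interchangeable* if they lie in the same cyclic subclass of the same communicating class of $\Gamma^*$. Steps 3 and 4 cover the two possible cases.

**Step 3: interchangeable states always have equal parameters $\lambda^*$.** We show that no maximizer lies near such a point. By (17), paths with $J\le2\delta T$ carry at least half of the likelihood. Hence
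$$\mathcal L_T\le\log2+\max_{x:\,J(x)\le2\delta T}\ \sum_t\log f(Y_t;\lambda_{x_t}).$$
By (15), replacing $\boldsymbol\lambda$ by $\boldsymbol\lambda^*$ changes the sum by at most $|\boldsymbol\lambda-\boldsymbol\lambda^*|\sum_tG(Y_t)$.

Cut time into blocks of a new length $n$. On a block with no exceptional transition, $x$ passes through the cyclic subclasses of one class in order. So $(\lambda^*_{x_t})$ is one of at most $K$ deterministic sequences. Let $S$ be the largest of the corresponding block sums.

If $X=k$ throughout the block, each of these sums has mean at most $n\int\log f(y;\lambda_k^0)\,dH_k(y)$ and variance $O(n)$. Therefore
$$ES/n\le\mathcal B+An^{-1/2}+An\varepsilon .$$
On any other block the sum is at most $S+2\sum G(Y_t)$, where the last sum runs over the block. These blocks cover at most $2\delta nT$ times. The Cauchy–Schwarz inequality and the ergodic theorem now give, uniformly on the neighbourhood,
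$$\frac{\mathcal L_T}T\le\mathcal B+A\big(n^{-1/2}+n\varepsilon+\sqrt{\delta n}+|\boldsymbol\lambda-\boldsymbol\lambda^*|\big)+o(1).$$
Choose $n$, then $\delta$, then the neighbourhood and $\varepsilon_0$, so that the right side is at most $\mathcal B+\eta+o(1)$. By (16), this neighbourhood eventually contains no maximizer.

**Step 4: two interchangeable states $j,l$ have $\lambda_j^*\ne\lambda_l^*$.** We show that all nearby parameters have loss bounded away from zero. The log-ratio of the two densities is a nonconstant polynomial. After exchanging $j$ and $l$ if necessary, $f(\cdot;\lambda_l^*)/f(\cdot;\lambda_j^*)$ is unbounded.

By interchangeability there is $n\ge2$ such that, for every $i$ in their class,
$$[(\Gamma^*)^n]_{ij}>0\ \Rightarrow\ [(\Gamma^*)^n]_{il}>0,\qquad[(\Gamma^*)^n]_{ji}>0\ \Rightarrow\ [(\Gamma^*)^n]_{li}>0 .$$
Suppose that $|Y_u|\le1$ for $0<|u-t|<n$. Let $\mathcal A_t$ be the event that $x_t=j$ and $x$ has no exceptional transition in $[t-n,t+n]$.

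Condition on $x$ outside $(t-n,t+n)$. If $\mathcal A_t$ is still possible, the gap can also be filled by a path with $x_t=l$ whose transitions are all positive under $\Gamma^*$. For parameters near $(\Gamma^*,\boldsymbol\lambda^*)$, this filling has weight at least $cf(Y_t;\lambda_l)$. All fillings with $x_t=j$ together have weight at most $Af(Y_t;\lambda_j)$. Hence
$$\tilde P(\mathcal A_t)\le A\,f(Y_t;\lambda_j)/f(Y_t;\lambda_l).$$
We can therefore choose a ball $\mathcal D\subset\mathbb R^d$, and shrink the neighbourhood, so that $\tilde P(\mathcal A_t)\le1/(2K)$ whenever also $Y_t\in\mathcal D$. Call $t$ *marked* if both conditions on the observations hold.

By (P), every $H_i$ gives positive mass to $\mathcal D$ and to the unit ball. For each true state $k$, the marked times with $X_t=k$ thus have limiting frequency at least some $2c_1>0$, independent of $\varepsilon$.

If the decoder outputs $j$ at a marked time, then $\tilde P(x_t=j)\ge1/K$. The window around $t$ then contains an exceptional transition with posterior probability at least $1/(2K)$. Each transition belongs to $2n$ windows, so by (17) there are at most $4Kn\delta T$ such times.

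Any permutation matches the label $j$ with some true state $k$. At a marked time with $X_t=k$, the decoder is wrong unless it outputs $j$. Taking $\delta=c_1/(4Kn)$ gives a loss of at least $c_1-o(1)$, uniformly on the resulting neighbourhood.

Finitely many of the neighbourhoods from Steps 3 and 4 cover $\mathcal N$. For small $\varepsilon$ and large $T$, every maximizer lies in one from Step 4. This proves (a).

#### Part (b)

If $d=2$, then $m_{kj}(1/2)<1$ by the proof of Theorem 3.2(a). For normal margins, (14) is finite for some $s>1/2$. Continuity then gives $\kappa>1/2$.

In general, choose $1/2<s<s'<\min(\kappa,1)$. For small $\beta,\zeta>0$, put
$$\xi_t(j)=e^{2\beta}\sup_{|\boldsymbol\lambda-\boldsymbol\lambda^0|\le\zeta}\frac{f(Y_t;\lambda_j)}{f(Y_t;\lambda_{X_t})}\le e^{2\beta+A\zeta(1+|Y_t|^2)}\,\frac{g_j(Y_t)}{g_{X_t}(Y_t)} .$$
Because the margins are normal, $|Y_t|^2$ has a finite exponential moment. By Hölder's inequality, the upper limit of $E[\xi_t(j)^s\mid X_t=k]$ as $\beta,\zeta\to0$ is at most $m_{kj}(s')^{s/s'}<1$. Fix $\beta$ and $\zeta$ so that Lemma A.1 applies, and take $\mathcal N$ inside $\{|\boldsymbol\lambda-\boldsymbol\lambda^0|\le\zeta\}$.

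Consider a maximizer. Let $\gamma$ be its largest off-diagonal transition probability, attained in row $k$. Let $a$ be the smallest number of the form $2^iq_+\varepsilon$, $i\ge0$, that is at least $\gamma$. Then $\gamma\ge a/2-q_+\varepsilon$. For small $\mathcal N$ and $\varepsilon$, we have $2\gamma\le\beta$ and $a\le a_0$.

Let $\Delta(x)$ be the Hamming distance from $x$ to $X$, and let $T_k$ count the transitions $k\to k$ of $X$. A path $x$ has at least $T_k-2\Delta(x)$ such transitions, each with fitted probability at most $e^{-\gamma}$. Its prior probability is therefore at most
$$a^{N(x)}e^{-\gamma T_k+\beta\Delta(x)}.$$
Extend $x$ by $X$ outside $[1,T]$, which adds at most two switches, and factor over error runs. This gives
$$e^{\mathcal L_T}\,\tilde Ee^{\beta\Delta}\le a^{N(X)-2}\,e^{-\gamma T_k}\prod_{t=1}^Tf(Y_t;\lambda_{X_t})\prod_{I\subset[1,T]}(1+W_a(I)).\tag{18}$$

The first product is at most $\exp\{T\mathcal B+o(T)\}$, uniformly in $\boldsymbol\lambda$, because the empirical first and second moments in each state converge. For fixed $\varepsilon$, only finitely many values of $a$ occur. By Lemma A.1 and the ergodic theorem, the second product is at most $\exp\{A(a^{2s}+\varepsilon)T+o(T)\}$.

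The maximum likelihood is at least the weight of the path $X$ under $(\pi,\Gamma_\varepsilon,\boldsymbol\lambda^0)$. Hence
$$\mathcal L_T\ge N(X)\log(q_-\varepsilon)-2\bar q\varepsilon T+T\mathcal B-o(T).$$
Also, $N(X)/T\le\bar q\varepsilon+o(1)$ and $T_k/T\ge\pi_{\min}/2-o(1)$. Combining these bounds with (18) and Jensen's inequality,
$$\frac{\beta\,\tilde E\Delta}T\le\bar q\varepsilon\log\frac a{q_-\varepsilon}-\frac{\pi_{\min}}4a+A(a^{2s}+\varepsilon)+o(1).$$
Since $2s>1$, shrinking $\mathcal N$ and $\varepsilon_0$ ensures that $Aa^{2s}\le\pi_{\min}a/8$. The function $z\mapsto\bar q\log(z/q_-)-\pi_{\min}z/8$ is bounded above. Taking $z=a/\varepsilon$ gives $\tilde E\Delta/T\le A\varepsilon+o(1)$.

Finally, an error at time $t$ requires $\tilde P(x_t\ne X_t)\ge1/2$. Hence $\hat\ell_T^{\rm fit}\le2\tilde E\Delta/T$, which proves (b). ∎

*Remark.* Part (b) fails for some large fitting sets, even when $d=2$. Take $K=d=2$ and $\rho>0$ in Section 2.2, and choose $s$ with $\kappa_{12}<s<1$. Repeat Step 1 with $\gamma^\dagger_{12}=a$ and $\gamma^\dagger_{21}=a'$.

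Since $n(z)\le A\log z$, we have $(1-a')^{n(z)}\ge z^{-2Aa'}$ for $a'\le1/2$. Fix such an $a'$ with $s<1-2Aa'$, and define $z$ by $z^{1-2Aa'}=e/(aa')$. Each good block again gains at least one. As $\varepsilon\to0$, the excess over $\mathcal B$ is at least
$$\pi_1\Big\{\frac{z^{-s}}{n(z)+2}-2a\Big\}-2\pi_2a' .$$
The term in braces is positive for small $a$, so the excess is positive if $Q$ is then chosen to make $\pi_2$ small. Thus (16) holds for every fitting set containing $(\Gamma^\dagger,\boldsymbol\lambda^0)$. Steps 2–4 do not use the value of $\kappa$, and they show that the fitted loss stays bounded away from zero.
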